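# The number of projections needed to solve the constrained Weber location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained Weber problem asks for a point of a closed set $\Omega\subset\mathbb R^n$ whose weighted sum of Euclidean distances to $m$ given points is least. For a box, Pilotta and Torres proposed alternating Weiszfeld steps with projections, and they observed that projecting the unconstrained solution is not enough. We ask for which feasible sets projections suffice, and how many are needed.

We prove that they suffice, up to any relative error $\varepsilon$, for every closed set, convex or not. From the points and weights alone one can build a list of $\exp\big((1+o(1))/(16e\varepsilon)\big)$ Weiszfeld averages such that, whatever $\Omega$ is, one of them projects onto a point with relative error at most $\varepsilon$. This bound depends on neither $m$ nor $n$. The constant $1/(16e)$ is optimal: in dimension of order $1/\varepsilon$, no algorithm that accesses $\Omega$ only through projections can lower it, even an adaptive and randomized one. For boxes, and for closed convex sets, the worst-case length of the shortest such list is $\exp(\Theta(\varepsilon^{-1/2}))$.

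**Keywords:** Weber problem - nonconvex constraints - projections - oracle complexity

## 1 Introduction.

Consider $m\ge2$ distinct points $a_1,\dots,a_m\in\mathbb R^n$, the vertices, with positive weights $w_1,\dots,w_m$ that add up to one. For a nonempty closed set $\Omega\subset\mathbb R^n$, the constrained Weber problem is

$$f^*=\min_{x\in\Omega}f(x),\qquad f(x)=\sum_{j=1}^m w_j\|x-a_j\|. \tag{1}$$

A point $p\in\Omega$ is an *$\varepsilon$-solution* if $f(p)\le(1+\varepsilon)f^*$.

For $\Omega=\mathbb R^n$ the classical method is Weiszfeld's [2]. It replaces $x$ by the average $T(x)$ of the vertices with coefficients proportional to $w_j/\|x-a_j\|$; see [3, 4] for its history and convergence. Cohen et al. [5] solve this case in nearly linear time.

Pilotta and Torres [1] took $\Omega$ to be a box and iterated $P\circ T$, where $P$ is the projection onto $\Omega$. They proved that, away from the vertices, this map decreases $f$ and has the solution as its only possible fixed point. Their first example shows that the solution need not be the projection of the unconstrained one. Torres [6] and Nguyen [7] extended the method to closed convex sets. Its appeal is that the constraints enter only through $P$.

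Many feasible sets have an easy projection and are not convex: a union of boxes, the integer points of a box, the sparse vectors, the rotations. On such sets a fixed point of $P\circ T$ need not be optimal. In the plane there are global methods for unions of polygons [8] and by subdivision [9]. In general, projecting the unconstrained solution gives a value at most $3f^*$; see [10] for constant-factor bounds of this kind. Approximation schemes for concave minimization, such as [11], are exponential in the rank of the objective, which here grows with $m$ and $n$.

We determine what can be achieved with projections. Write

$$\ell(\varepsilon)=\varepsilon^{-2/3}\log^2(1/\varepsilon).$$

For small $\varepsilon$ we prove three statements.

- **Every closed set can be handled by one list.** There is a list of at most $\exp\big(\frac1{16e\varepsilon}+O(\ell(\varepsilon))\big)$ points, depending only on $\varepsilon$, the vertices and the weights, such that for every closed $\Omega$ one of them projects onto an $\varepsilon$-solution (Theorem 4.1). An explicit random procedure produces the list.

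- **The leading term of the exponent is exact.** For certain vertices in dimension about $1/(8e\varepsilon)$, every algorithm that accesses $\Omega$ only through projections needs at least $\varepsilon^{11}\exp\big(\frac1{16e\varepsilon}\big)$ of them in the worst case (Theorem 4.3). Thus, on general closed sets, choosing each point from the previous projections gains nothing in the leading term.

- **Boxes behave differently.** For boxes, and for closed convex sets, the worst-case length of the shortest list is $\exp(\Theta(\varepsilon^{-1/2}))$ (Theorems 4.4 and 4.5). An iterative method needs only polynomially many projections on these sets, so here iteration is essential.

Several ingredients have earlier sources. The quadratic majorant is Weiszfeld's, used with projections as in [1, 7], and the smoothing of distances is that of [12]. Spans of sampled points were used for medians in [13], and the greedy enlargement of a subspace appears in [14, 15]. The dimension reduction of Sohler and Woodruff [15] already suggests a bound of the form $\exp(\varepsilon^{-O(1)})$. Proposition 3.2 is a random version of the covering of ellipsoids by groups of axes, studied by Dumer, Pinsker and Prelov [16]. Hiding a point on a sphere is a standard device in oracle lower bounds; see [17]. To our knowledge, the three statements above are new.

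Section 2 introduces the averages and the random procedure. Section 3 contains the estimates, and Section 4 the main theorems. Section 5 applies them to specific feasible sets, and Section 6 closes with some comments.

## 2 Some definitions.

Here we fix the notation and describe how the points to be projected are drawn.

Logarithms are natural unless a base is shown. Constants denoted by $c,c_1,\dots$ or hidden in $O(\cdot)$ are absolute. Operation counts refer to exact real arithmetic, with square roots and uniform sampling from balls and spheres.

We translate the vertices so that $\sum_jw_ja_j=0$, and put $f_0=f(0)$. The triangle inequality gives

$$\|x\|\le f(x)\le\|x\|+f_0,\qquad f_0\le 2f(x). \tag{2}$$

**Definition 2.1** *A finite set $Q$ is an $\varepsilon$-list for a class of closed sets if, for every $\Omega$ in the class, there is $q\in Q$ all of whose nearest points in $\Omega$ are $\varepsilon$-solutions.*

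*A point $q$ serves $x$ with error $\varepsilon$ if, for all $\kappa\ge1$ and $p\in\mathbb R^n$,*

$$\|p-q\|\le\kappa\|x-q\|\quad\Longrightarrow\quad f(p)\le\kappa(1+\varepsilon)f(x).$$

If $q$ serves a solution of (1) with error $\varepsilon$, then every projection of $q$ onto $\Omega$ is an $\varepsilon$-solution. The notion of serving does not mention $\Omega$.

We shall take Weiszfeld steps with guessed distances in place of the true ones.

**Definition 2.2** *Let $r(x)$ be the vector with entries $r_j(x)=\|x-a_j\|$. For $\rho\in(0,\infty)^m$ and $\phi\in\mathbb R^m$, set*

$$L(\rho)=\sum_j\frac{w_j}{\rho_j},\qquad W(\rho)=\frac1{L(\rho)}\sum_j\frac{w_ja_j}{\rho_j},\qquad \|\phi\|_\rho^2=\sum_j\frac{w_j\phi_j^2}{2\rho_j},$$

$$g_\rho(x)=\frac12\sum_jw_j\Big(\frac{\|x-a_j\|^2}{\rho_j}+\rho_j\Big).$$

Thus $T(x)=W(r(x))$ away from the vertices. Expanding squares, we obtain

$$g_\rho(x)=f(x)+\|r(x)-\rho\|_\rho^2=g_\rho(W(\rho))+\frac{L(\rho)}2\|x-W(\rho)\|^2. \tag{3}$$

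**Remark 2.3**

*(a) If $\|r(x)-\rho\|_\rho^2\le\varepsilon f(x)$, then $W(\rho)$ serves $x$ with error $\varepsilon$.*

*(b) If $f(x)\ge f_0/\varepsilon$, then the origin serves $x$ with error $\varepsilon$.*

**Proof.** (a) Let $q=W(\rho)$ and $H(p)=\sum_jw_j\|p-a_j\|^2/\rho_j=H(q)+L(\rho)\|p-q\|^2$. If $\|p-q\|\le\kappa\|x-q\|$, then $H(p)\le\kappa^2H(x)$. By the Cauchy–Schwarz inequality, the inequality of means and (3),

$$f(p)\le\Big(H(p)\sum_jw_j\rho_j\Big)^{1/2}\le\kappa\, g_\rho(x)\le\kappa(1+\varepsilon)f(x).$$

(b) If $\|p\|\le\kappa\|x\|$, then (2) gives $f(p)\le\kappa f(x)+f_0\le\kappa(1+\varepsilon)f(x)$. ■

By (2) and part (b), only values of $f$ in $[f_0/2,f_0/\varepsilon]$ need attention. Each of them lies in $[s/4,s/2]$ for some $s$ in the set of *scales*

$$\mathcal S=\{2^if_0:\ i=0,1,\dots,\lceil\log_2(2/\varepsilon)\rceil\}.$$

We treat each scale separately, dividing all points by $s$ and multiplying the resulting list by $s$ at the end. After this division, the points of interest belong to

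$$X=\{x:\ 1/4\le f(x)\le1\},$$

which lies in the unit ball by (2).

The construction depends on a parameter $\eta\in(0,1/8]$. We put

$$\delta=\eta^{1/3},\qquad\sigma=\eta^2,\qquad\beta=\sigma^3,\qquad K=\lceil\delta^{-2}\log(2/\sigma^2)\rceil,$$

and we write $\tilde r_j(x)=(r_j(x)^2+\sigma^2)^{1/2}$ for the smoothed distances.

**Definition 2.4** *Let $A$ be a symmetric positive semidefinite matrix and let $h>0$. For $i\ge1$, let $E_i$ be the sum of the eigenspaces of $A$ with eigenvalues in $((1+\delta)^{i-1},(1+\delta)^i]$. In each nonzero $E_i$ choose a unit vector $u_i$, uniformly and independently, and let $U$ be their span. We denote by $Z(A,h)$ a uniform random point of $\{z\in U:\|z\|\le2h\}$.*

**Definition 2.5** *A random guess with parameter $\eta$ is the vector $\rho$ produced by the following steps.*

*(a) Choose $k$ uniformly in $\{0,\dots,K\}$. Draw $k$ vertices independently, with probabilities $w_j$, and let $V$ be their linear span. Let $b_j$ be the component of $a_j$ orthogonal to $V$.*

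*(b) Choose $v$ uniformly in $\{v\in V:\|v\|\le2\}$, and choose $h>0$ with $h^2$ uniform in $[\sigma^2,2]$. Put*

$$D_j=(\|v-a_j\|^2+h^2)^{1/2},\qquad F=\sum_jw_jD_j.$$

*(c) Draw $z=Z(A,h)$, where*

$$A=\frac{h^2}{2\eta F}\sum_j\frac{w_j\,b_jb_j^T}{D_j^3}.$$

*(d) Let $\tau_j$ be the projection of $2\langle z,b_j\rangle/D_j^2$ onto $[-\delta,\delta]$, and put $\rho_j=D_j\sqrt{1-\tau_j}$.*

The trace bound in the next remark is the reason why the dimension plays no role.

**Remark 2.6** *Every outcome satisfies*

$$\operatorname{tr}A\le\frac1{8\eta},\qquad\rho_j\ge\frac{D_j}{\sqrt2}\ge\frac\sigma2.$$

**Proof.** Since $v\in V$,

$$D_j^2\ge\|b_j\|^2+h^2\ge2h\|b_j\|. \tag{4}$$

Hence $h^2\|b_j\|^2/D_j^3\le D_j/4$, which gives the first bound. The second follows from $\delta\le1/2$ and $h\ge\sigma$. ■

## 3 Properties.

Our aim in this section is to bound from below the probability that a random guess is close to the distance vector of a prescribed point. We begin with a classical estimate for spherical caps.

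**Lemma 3.1** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, let $y$ be a unit vector, and let $0<t\le1$. Then*

$$\frac{t^{d-1}}d\le\Pr\big[1-\langle u,y\rangle^2\le t^2\big]\le t^{d-1}.$$

**Proof.** The case $d=1$ is trivial. For $d\ge2$ the event consists of two caps, whose total area is

$$2t^{d-1}\int_{\xi\in\mathbb R^{d-1},\ \|\xi\|\le1}(1-t^2\|\xi\|^2)^{-1/2}\,d\xi.$$

The integral increases with $t$, and $t=1$ gives the whole sphere. This proves the upper bound.

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The integral is at least $\omega_{d-1}\ge\omega_d/2$, and the sphere has area $d\omega_d$. This proves the lower bound. ■

**Proposition 3.2** *Let $A$ be symmetric positive semidefinite with $\operatorname{tr}A\le\Lambda$, where $1\le\Lambda\le2/\eta$. Let $\|y\|\le h$ and $z=Z(A,h)$. Then*

$$\Pr\big[\|A^{1/2}(y-z)\|\le(1+\eta)h\big]\ge\exp\Big(-\frac\Lambda{2e}-O(\ell(\eta))\Big).$$

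**Proof.** Put $d_i=\dim E_i$ and $\mu_i=(1+\delta)^i$. Then $d_i\le\Lambda$ and $\sum_id_i\mu_i\le(1+\delta)\Lambda$. The number $J$ of nonzero spaces $E_i$ is $O(\delta^{-1}\log(1/\eta))$.

Write $y=y_0+\sum_{i\ge1}y_i$, where $y_i\in E_i$ and $y_0$ belongs to the eigenspaces with eigenvalues at most $1$. For a nonzero $E_i$, Lemma 3.1 shows that

$$\operatorname{dist}(y_i,\mathbb Ru_i)^2\le\|y_i\|^2/\mu_i$$

with probability at least $\mu_i^{-d_i/2}/d_i$. Since $\log\mu\le\mu/e$, these inequalities hold together with probability at least

$$\Lambda^{-J}\exp\Big(-\frac{(1+\delta)\Lambda}{2e}\Big).$$

When they hold, the orthogonal projection $z_0$ of $y$ onto $U$ satisfies

$$\|A^{1/2}(y-z_0)\|^2\le\|y_0\|^2+\sum_{i\ge1}\|y_i\|^2\le h^2.$$

As $\|z_0\|\le h$, we have $\|z-z_0\|\le\sigma h$ with conditional probability $(\sigma/2)^J$. In that case $\|A^{1/2}(z-z_0)\|\le\sqrt\Lambda\,\sigma h\le\eta h$.

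Finally, $\delta\Lambda$ and $J\log(2\Lambda/\sigma)$ are both $O(\ell(\eta))$. ■

The factor $1/(2e)$ above and the factor $1/8$ of Remark 2.6 combine to give the constant $1/(16e)$. To preserve it, the square roots in the distances must be linearized with a loss of only $1+o(1)$. Step (a) of Definition 2.5 makes this possible.

**Proposition 3.3** *Let $x\in X$. With probability at least $\exp\big(-\frac1{16e\eta}-O(\ell(\eta))\big)$, a random guess $\rho$ has all of the following properties:*

*(a) $\|r(x)-\rho\|_\rho^2\le(1+O(\delta))\,\eta f(x)$.*

*(b) $|r_j(x)-\rho_j|\le8$ for every $j$.*

*(c) $1/9\le\tilde r_j(x)/\rho_j\le9$, except for a set of indices of total weight at most $\beta$.*

**Proof.** *The subspace.* Given a subspace $V$, let $y$ and $b_j$ be the components of $x$ and $a_j$ orthogonal to it. Call $j$ *exceptional* if

$$|\langle y,b_j\rangle|>\delta\,(\|y\|^2+\sigma^2)^{1/2}\|b_j\|.$$

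Call $V$ *good* if the exceptional indices have total weight at most $\beta$.

Adding an exceptional vertex to $V$ lowers $\|y\|^2$ by $\langle y,b_j\rangle^2/\|b_j\|^2$. It therefore multiplies $\|y\|^2+\sigma^2$ by less than $1-\delta^2$. This quantity always lies in $[\sigma^2,2]$, so $K$ such additions are impossible.

Imagine drawing $K$ vertices in succession. As long as the current span is not good, the next vertex is exceptional with probability greater than $\beta$. Hence, with probability at least $\beta^K$, one of the $K+1$ successive spans is good. Step (a) therefore yields a good $V$ with probability at least $\beta^K/(K+1)$.

*The remaining choices.* Fix a good $V$. Since $\|x\|\le1$, step (b) gives

$$\|v+y-x\|\le\sigma,\qquad\sigma^2\le h^2-\|y\|^2\le4\sigma^2 \tag{5}$$

with probability at least $(\sigma/2)^K\sigma^2$. Given such $v$ and $h$, Proposition 3.2 with $\Lambda=1/(8\eta)$ gives

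$$\|A^{1/2}(y-z)\|\le(1+\eta)h \tag{6}$$

with probability at least $\exp\big(-\frac1{16e\eta}-O(\ell(\eta))\big)$.

Since $K\log(1/\eta)=O(\ell(\eta))$, the product of the three probabilities has the required form. From now on $V$ is good, and (5) and (6) hold.

*Proof of (b).* Put $t_j=2\langle y,b_j\rangle/D_j^2$, which lies in $[-1,1]$ by (4), and put $\hat r_j=D_j\sqrt{1-t_j}$. Then

$$\hat r_j^{\,2}=\|v+y-a_j\|^2+h^2-\|y\|^2,$$

so (5) gives

$$\hat r_j\ge\sigma,\qquad|\hat r_j-r_j(x)|\le3\sigma. \tag{7}$$

From $|\sqrt{1-t}-1|\le|t|$ and $\|b_j\|\le D_j$ we obtain

$$|\hat r_j-D_j|\le2\|y\|\le2,\qquad|\rho_j-D_j|\le2\|z\|\le4\sqrt2. \tag{8}$$

As $2+4\sqrt2+3\sigma<8$, this proves (b), and also $|\hat r_j-\rho_j|\le8$.

*Proof of (c).* Suppose that $j$ is not exceptional. By (4) and (5),

$$|t_j|\le2\delta h\|b_j\|/D_j^2\le\delta.$$

Hence $\hat r_j$ and $\rho_j$ are within a factor $\sqrt3$ of each other. The numbers $\hat r_j$ and $\tilde r_j(x)$ are at least $\sigma$ and differ by at most $4\sigma$, so they are within a factor $5$. Since $5\sqrt3<9$, (c) follows.

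*Proof of (a).* If $j$ is not exceptional, then $t_j\in[-\delta,\delta]$, and so $|t_j-\tau_j|\le2|\langle y-z,b_j\rangle|/D_j^2$. Consequently

$$\frac{(\hat r_j-\rho_j)^2}{2\rho_j}\le\frac{D_j(t_j-\tau_j)^2}{8(1-\delta)^{3/2}}\le\frac{\langle y-z,b_j\rangle^2}{2(1-\delta)^{3/2}D_j^3}.$$

If $j$ is exceptional, the left side is at most $64/\sigma$. We sum with weights $w_j$ and use (6):

$$\|\hat r-\rho\|_\rho^2\le\frac{(1+\eta)^2}{(1-\delta)^{3/2}}\,\eta F+\frac{64\beta}\sigma.$$

We have $D_j\le\hat r_j/\sqrt{1-\delta}$ for nonexceptional $j$, and $D_j\le\hat r_j+2$ for all $j$ by (8). Using (7) and $f(x)\ge1/4$, we get

$$F\le\frac{f(x)+3\sigma}{\sqrt{1-\delta}}+2\beta\le(1+O(\delta))f(x).$$

Thus $\|\hat r-\rho\|_\rho^2\le(1+O(\delta))\eta f(x)$. By (7) and $2\rho_j\ge\sigma$, we also have

$$\|r(x)-\hat r\|_\rho\le3\eta\le6\delta\sqrt{\eta f(x)}.$$

The triangle inequality now gives (a). ■

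To make one list work for all $x$, we need a finite net of $X$ whose size does not depend on the dimension. The proposition just proved supplies it.

**Lemma 3.4** *There is a set $X'\subset X$ of at most $\exp(O(\eta^{-8}))$ points such that every $x\in X$ has some $x'\in X'$ with*

$$\sum_jw_j\,(r_j(x)-r_j(x'))^2\le\sigma^2. \tag{9}$$

**Proof.** Take a random guess $\rho$ with the smaller parameter $\eta'=c\sigma^4$. Suppose that it satisfies (a) and (b) of Proposition 3.3 for a point $x\in X$. Then $\sum_jw_j\rho_j\le9$, and

$$\sum_jw_j(r_j(x)-\rho_j)^2\le8\sum_jw_j|r_j(x)-\rho_j|\le8\sqrt{18}\,\|r(x)-\rho\|_\rho=O(\sqrt{\eta'}).$$

For small $c$ this is at most $\sigma^2/4$. The events associated with two points that violate (9) are therefore disjoint.

Each event has probability at least $\exp(-O(1/\eta'))$. Hence a subset of $X$ in which every pair of distinct points violates (9) has at most $\exp(O(\eta^{-8}))$ elements. Let $X'$ be a maximal such subset. ■

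The last lemma is used only for convex sets. It shows that the Weiszfeld average can be guessed much more accurately than the distances themselves.

**Lemma 3.5** *For $x\in X$ put $L_x=L(\tilde r(x))$ and $q_x=W(\tilde r(x))$. There is a set of at most $\exp(O(1/\eta))$ points which contains, for every $x\in X$, a point $q$ with*

$$L_x\|q-q_x\|^2=O(\eta^2).$$

**Proof.** Jensen's inequality and $\tilde r_j\ge\sigma$ give $1/2\le L_x\le1/\sigma$.

Take a random guess $\rho$, together with its point $v$, and put

$$p_j=\frac{a_j-v}{\rho_j},\qquad M=\sum_j\frac{w_j\,p_jp_j^T}{\rho_j}.$$

By Remark 2.6, $\|p_j\|^2\le2$, so $\operatorname{tr}M\le2L(\rho)$.

Fix $x\in X$, write $\tilde r=\tilde r(x)$, and suppose that the conclusions of Proposition 3.3 hold. By (c), $L(\rho)\le9L_x+2\beta/\sigma\le10L_x$. Moreover,

$$L_x(q_x-v)=\sum_jw_jp_j+\sum_jw_jp_j\frac{\rho_j-\tilde r_j}{\tilde r_j}.$$

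The last sum equals $B\phi$, where $B$ has columns $\sqrt{w_j/\rho_j}\,p_j$ and $\phi_j=\sqrt{w_j\rho_j}\,(\rho_j-\tilde r_j)/\tilde r_j$. Since $BB^T=M$, the polar decomposition gives $B\phi=M^{1/2}y'$ with $\|y'\|\le\|\phi\|$.

To estimate $\phi$, we use (c) where it applies and (b) on the remaining indices. This gives

$$\|\phi\|^2\le162\,\|\tilde r-\rho\|_\rho^2+729\beta/\sigma^2\le c_1^2\eta.$$

The last step follows from (a) and $\|\tilde r-r(x)\|_\rho\le\eta$.

Now draw $z'=Z\big(M/(\eta L(\rho)),\,c_1\sqrt\eta\big)$. Choose $\lambda$ uniformly among the numbers $(1+\eta)^i/2$, $i\ge0$, that do not exceed $1/\sigma$. Define

$$G=\sum_jw_jp_j+M^{1/2}z',\qquad q=v+G/\lambda.$$

The distribution of $q$ does not depend on $x$. By Propositions 3.2 and 3.3, with total probability at least $\exp(-O(1/\eta))$ the estimates above hold and, in addition,

$$\|M^{1/2}(z'-y')\|=O(\eta\sqrt{L_x}),\qquad\lambda\le L_x\le(1+\eta)\lambda.$$

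In that case $\|G\|=O(\sqrt{L_x})$, and the vector

$$L_x(q-q_x)=(L_x/\lambda-1)G+M^{1/2}(z'-y')$$

has norm $O(\eta\sqrt{L_x})$. So the ball with center $q_x$ and radius $c_2\eta/\sqrt{L_x}$ contains $q$ with probability at least $\exp(-O(1/\eta))$.

Split $X$ into $O(\log(1/\eta))$ classes, on each of which $L_x$ varies by a factor of at most $4$. In each class choose a maximal family of points whose balls are pairwise disjoint. Such a family has at most $\exp(O(1/\eta))$ members. The ball of any $x$ meets a chosen ball of at most twice its radius, whose center is then within $3c_2\eta/\sqrt{L_x}$ of $q_x$. These centers form the required set. ■

## 4 Main results.

We first treat arbitrary closed sets, with matching upper and lower bounds, and then turn to convex sets and boxes.

**Theorem 4.1** *Let $0<\varepsilon\le1/8$. For all $m$, $n$, vertices and weights, there is a subset $Q$ of the convex hull of the vertices, with*

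$$\#Q\le\exp\Big(\frac1{16e\varepsilon}+O(\ell(\varepsilon))\Big), \tag{10}$$

*such that every $x\in\mathbb R^n$ is served with error $\varepsilon$ by a point of $Q$. In particular, $Q$ is an $\varepsilon$-list for all nonempty closed sets.*

*A random procedure finds such a set with probability at least $2/3$. For each point it uses one symmetric eigendecomposition and a number of further operations polynomial in $m$, $n$ and $1/\varepsilon$.*

**Proof.** Let $\pi_\eta$ be the lower bound on the probability in Proposition 3.3. Let $M_\eta$ be the upper bound on $\#X'$ in Lemma 3.4. For each scale, draw

$$N=\big\lceil\pi_\eta^{-1}\log(3M_\eta\,\#\mathcal S)\big\rceil$$

independent random guesses $\rho$. Let $Q$ consist of the origin and all the averages $W(\rho)$, returned to the original units.

With probability at least $1-\#\mathcal S\,M_\eta\exp(-\pi_\eta N)\ge2/3$, at every scale every $x'\in X'$ satisfies Proposition 3.3(a) for one of the guesses. Assume that this happens.

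Let $x\in X$, choose $x'$ as in (9), and let $\rho$ be a successful guess for $x'$. Then $|f(x)-f(x')|\le\sigma$. Since $2\rho_j\ge\sigma$, we also have $\|r(x)-r(x')\|_\rho\le\eta$. The triangle inequality and $f(x)\ge1/4$ give

$$\|r(x)-\rho\|_\rho^2\le(1+c_3\eta^{1/3})\,\eta f(x).$$

Choose $\eta=\varepsilon/(1+c_3\varepsilon^{1/3})$. The right side is then at most $\varepsilon f(x)$, so $W(\rho)$ serves $x$ by Remark 2.3(a). The points not covered by any scale are served by the origin, by Remark 2.3(b).

Finally, $1/\eta=1/\varepsilon+c_3\varepsilon^{-2/3}$, while $\#\mathcal S$ and $\log M_\eta$ are polynomially bounded in $1/\varepsilon$. This gives (10). The cost per point is read from Definitions 2.4 and 2.5. ■

The projections do not have to be exact.

**Corollary 4.2** *Let $\Omega$ be nonempty and closed, and let $\kappa\ge1$. Suppose that a routine returns, for each $q$, a point $p\in\Omega$ with $\|p-q\|\le\kappa\operatorname{dist}(q,\Omega)$. Then the best of its answers on the set $Q$ of Theorem 4.1 satisfies $f(p)\le\kappa(1+\varepsilon)f^*$.*

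**Proof.** Some $q\in Q$ serves a solution $x^*$ of (1), and $\operatorname{dist}(q,\Omega)\le\|x^*-q\|$. ■

For the lower bound, a *projection algorithm* is one that knows the vertices and weights, and learns about $\Omega$ only by submitting points and receiving a nearest point of $\Omega$ for each. Ties may be broken arbitrarily. The algorithm may use randomness, all earlier answers and unlimited computation. The projected Weiszfeld iteration, with any rule for restarting it, is an example.

We shall use the function $\psi(t)=\frac12(\sqrt{1-t}+\sqrt{1+t})$. Its series is $1-t^2/8-\sum_{k\ge2}\gamma_kt^{2k}$, with $\gamma_k>0$ and $\sum_k\gamma_k=7/8-\psi(1)<1/4$. Hence

$$1-\frac{t^2}8(1+2t^2)\le\psi(t)\le1-\frac{t^2}8,\qquad|t|\le1. \tag{11}$$

**Theorem 4.3** *Let $\varepsilon$ be sufficiently small and let $d=\lfloor1/(8e\varepsilon)\rfloor$. In $\mathbb R^{d+1}$ take the vertices $\pm e_1,\dots,\pm e_d$, with equal weights. Suppose that a projection algorithm uses at most $N$ projections and, for every nonempty compact $\Omega$, returns an $\varepsilon$-solution with probability at least $1/2$. Then*

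$$N\ge\varepsilon^{11}\exp\Big(\frac1{16e\varepsilon}\Big).$$

**Proof.** Put $\nu^2=4\log d/(d-1)$ and $\alpha^2=1-1/e-2\nu^2$, with $\nu,\alpha>0$. Define

$$C=\{y\in\mathbb R^d:\ \|y\|\le\alpha,\ \|y\|_\infty\le\nu\},\qquad\Omega_0=\{(y,t):\ y\in C,\ \|y\|^2+t^2=1\}.$$

Choose $u$ uniformly on the unit sphere of $\mathbb R^d$, and let $\Omega_u=\Omega_0\cup\{(u,0)\}$.

*The point $(u,0)$ is the only $\varepsilon$-solution.* On the unit sphere, $f(x)=\frac{\sqrt2}d\sum_{i\le d}\psi(x_i)$. By (11),

$$f(u,0)\le\sqrt2\Big(1-\frac1{8d}\Big).$$

We have $\alpha^2(1+2\nu^2)\le1-1/e$ and $\varepsilon\le1/(8ed)$. Therefore every $x\in\Omega_0$ satisfies

$$f(x)\ge\sqrt2\Big(1-\frac{1-1/e}{8d}\Big)\ge\sqrt2\Big(1-\frac1{8d}+\varepsilon\Big)>(1+\varepsilon)f(u,0).$$

*One projection is unlikely to reveal it.* Fix a rule that selects nearest points in $\Omega_0$. For $\Omega_u$ we answer by the same rule, unless $(u,0)$ is strictly closer.

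Let $q=(q',q_{d+1})$ be submitted. All feasible points have norm one, and $\Omega_0$ is symmetric in the last coordinate. So $(u,0)$ can be strictly closer only if

$$\langle q',u\rangle>\max_{y\in C}\langle q',y\rangle.$$

The set $C$ is the intersection of a ball and a cube, both with the origin in their interiors. By the formula for the support function of an intersection, the maximum equals $\alpha\|q^{(1)}\|+\nu\|q^{(2)}\|_1$ for some decomposition $q'=q^{(1)}+q^{(2)}$ that depends only on $q$.

If $\|u\|_\infty\le\nu$, it follows that $\langle q^{(1)},u\rangle>\alpha\|q^{(1)}\|$. By Lemma 3.1, this inequality has probability at most

$$(1-\alpha^2)^{(d-1)/2}=e^{-(d-1)/2}(1+2e\nu^2)^{(d-1)/2}\le e^{-(d-1)/2}d^{11}.$$

The same lemma gives

$$\Pr[\|u\|_\infty>\nu]\le d(1-\nu^2)^{(d-1)/2}\le1/d.$$

*Conclusion.* Fix the random choices of the algorithm and run it on $\Omega_0$. This determines at most $N$ submitted points and an output, all independent of $u$. The run on $\Omega_u$ is identical unless one of these points reveals $(u,0)$. The fixed output equals $(u,0)$ with probability zero. Averaging over the random choices, we find

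$$\frac12\le\frac1d+Ne^{-(d-1)/2}d^{11}.$$

The result follows because $4\le d\le1/(21\varepsilon)$ and $(d-1)/2\ge1/(16e\varepsilon)-1$. ■

An $\varepsilon$-list gives a projection algorithm: project all its points and keep the best. So Theorem 4.3 also bounds the length of lists from below. For convex sets much shorter lists exist.

**Theorem 4.4** *Let $0<\varepsilon\le1/8$. For all $m$, $n$, vertices and weights, there is an $\varepsilon$-list for all nonempty closed convex sets with at most $\exp(O(\varepsilon^{-1/2}))$ points.*

**Proof.** Let $\eta=c\sqrt\varepsilon$, with $c$ small. The list consists of the origin and, for each scale, the set of Lemma 3.5.

Let $\Omega$ be closed and convex, with projection $P$. If $f^*\ge f_0/\varepsilon$, the origin suffices. Otherwise we work at a scale where $1/4\le f^*\le1/2$.

Let $x$ minimize $\tilde f=\sum_jw_j\tilde r_j$ over $\Omega$. Then $f^*\le f(x)\le\tilde f(x)\le f^*+\sigma$, so $x\in X$. Since $\nabla\tilde f(x)=L_x(x-q_x)$, optimality gives $x=P(q_x)$.

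Let $q$ be the point provided by Lemma 3.5, and let $p=P(q)$. Convexity gives $\|p-q\|^2+\|x-p\|^2\le\|x-q\|^2$. Hence

$$\|p-q_x\|^2-\|x-q_x\|^2\le2\langle p-x,q-q_x\rangle-\|p-x\|^2\le\|q-q_x\|^2.$$

Apply (3) with $\rho=\tilde r(x)$, and note that $g_\rho(x)\le\tilde f(x)$. We obtain

$$f(p)\le g_\rho(p)\le g_\rho(x)+\frac{L_x}2\|q-q_x\|^2\le f^*+O(\eta^2).$$

For small $c$ this is at most $(1+\varepsilon)f^*$. ■

This exponent is already required by boxes. The next theorem strengthens the observation in the first example of [1]: no list of polynomially many points, chosen before the box is known, can replace the unconstrained solution.

**Theorem 4.5** *Let $\varepsilon$ be sufficiently small and let $d=\lfloor1/(4000\sqrt\varepsilon)\rfloor$. In $\mathbb R^d\times\mathbb R^d$ take the vertices $\pm(e_i,e_i)/\sqrt2$, $i=1,\dots,d$, with equal weights. Every $\varepsilon$-list for the boxes with nonempty interior has at least $e^{d/8}$ points.*

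**Proof.** For $\xi\in\{\pm d^{-1/2}\}^d$, consider first the flat box $\Omega_\xi=\{\xi\}\times[-1,1]^d$, and put $\varphi(y)=f(\xi,y)$. This function is the average of

$$\big(\|\xi-b\|^2+\|y-b\|^2\big)^{1/2},\qquad b=\pm e_i/\sqrt2.$$

Here $1/4\le\|\xi-b\|\le2$. The eigenvalues of $\nabla^2\varphi$ are therefore at most $4$ everywhere, and at least $2^{-10}$ for $\|y\|\le2$.

The unique minimizer of $\varphi$ is a convex combination of the points $b$, so it has norm at most one. Signed permutations, applied to both factors at once, preserve the set of vertices. It follows that the minimizer is $\gamma\xi$, with $\gamma$ independent of $\xi$.

Each component of $\nabla\varphi(0)$ has absolute value

$$\frac1{2\sqrt2\,d}\Big[\big(2-\sqrt{2/d}\big)^{-1/2}-\big(2+\sqrt{2/d}\big)^{-1/2}\Big]\ge\frac1{6d^{3/2}}.$$

Thus $\|\nabla\varphi(0)\|\ge1/(6d)$, and the upper bound on the Hessian gives $|\gamma|\ge1/(24d)$.

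If $\|y-\gamma\xi\|\ge|\gamma|/2$, then convexity and the lower bound on the Hessian give

$$\varphi(y)-\varphi(\gamma\xi)\ge2^{-13}\gamma^2>2\varepsilon\ge\varepsilon\,\varphi(\gamma\xi).$$

So $(\xi,y)$ can be an $\varepsilon$-solution only if $\|y/\gamma-\xi\|<1/2$. In that case the signs of $y/\gamma$ and $\xi$ disagree in fewer than $d/4$ coordinates, where zero is counted as positive.

The projection of a point $q$ onto $\Omega_\xi$ is $(\xi,y)$, with $y$ independent of $\xi$. By Hoeffding's inequality, it is an $\varepsilon$-solution for at most a fraction $e^{-d/8}$ of the vectors $\xi$. A list with fewer than $e^{d/8}$ points therefore fails for some $\Omega_\xi$. This failure consists of finitely many strict inequalities, so it persists when the box is slightly thickened. ■

On a convex set, iteration avoids this exponential cost. By (2), the point $P(0)$ is within $f^*$ of a solution and satisfies $f(P(0))\le3f^*$. Since $f$ is $1$-Lipschitz, the standard projected subgradient method started there needs only $O(\varepsilon^{-2})$ projections.

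## 5 Examples.

The three examples below are worked out by hand.

**Example 1.** In $\mathbb R^3$ take the vertices $\pm e_1,\pm e_2$ with equal weights, and let

$$\Omega=\{x^*,\bar x\},\qquad x^*=(1,1,0)/\sqrt2,\qquad\bar x=(0,0,0.99).$$

The unconstrained solution is the origin, and $T(\bar x)=0$. So $\bar x$ is both the projection of the unconstrained solution and a fixed point of $P\circ T$. However,

$$f(\bar x)=\sqrt{1.9801}\approx1.407,\qquad f(x^*)=\tfrac12\Big(\sqrt{2-\sqrt2}+\sqrt{2+\sqrt2}\Big)\approx1.307.$$

The proof of Theorem 4.3 repeats this situation in exponentially many directions.

**Example 2.** The following feasible sets have a readily computed projection.

| Feasible set | Projection |
|---|---|
| Integer points of a box with integer bounds | Round and clip each coordinate |
| Product of finite unions of closed intervals | Project each coordinate |
| Vectors with at most $k$ nonzero entries | Keep the $k$ entries of largest modulus |
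| Orthogonal matrices, or matrices of rank at most $k$ (Frobenius norm) | Singular value decomposition |
| Incidence vectors of spanning trees or perfect matchings | Minimize $\sum_i(1-2q_i)x_i$ |

For each of them, Theorem 4.1 finds a global $\varepsilon$-solution with probability at least $2/3$. The number of operations and matrix decompositions is the bound (10) times a polynomial, of fixed degree, in the size of the problem.

**Example 3.** The exponential dependence on $1/\varepsilon$ is also to be expected for an explicit set, namely the corners $\Omega=\{-1,1\}^d$ of a box.

Take a graph with $d\ge2$ nodes and at least one edge. Put $k=\lceil\sqrt d\,\rceil$ and $R=\sqrt{d+2k^2}$. For each edge $\{i,j\}$, take the two vertices $\pm k(e_i-e_j)$, all with the same weight. Parallel edges are absorbed into the weights.

If $\operatorname{cut}(x)$ is the fraction of edges with $x_i\ne x_j$, then for $x\in\Omega$,

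$$f(x)=R\,(1-\theta\operatorname{cut}(x)),\qquad\theta=1-\psi(4k/R^2)\ge\frac{2k^2}{R^4}\ge\frac1{18d}.$$

An $\varepsilon$-solution therefore has $\operatorname{cut}(x)$ within $18d\varepsilon$ of the maximum. An algorithm running in time $2^{o(1/\varepsilon)}$ times a polynomial would approximate the maximum cut, to any fixed accuracy, in time $2^{o(d)}$ times a polynomial. Through the linear-size reductions of [18], this would contradict the randomized Gap Exponential Time Hypothesis [19, 20].

## 6 Conclusions.

A Weiszfeld average followed by a projection gives an $\varepsilon$-solution of the Weber problem over any closed set, provided that enough averages are tried. Let $N(\varepsilon)$ be the least number of projections that suffices for all dimensions, vertices, weights and closed feasible sets. Theorems 4.1 and 4.3 give

$$\lim_{\varepsilon\to0}\ \varepsilon\log N(\varepsilon)=\frac1{16e}.$$

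The limit is the same whether the points are fixed before the feasible set is known or chosen adaptively and at random. For boxes and convex sets the two situations differ: fixed lists need $\exp(\Theta(\varepsilon^{-1/2}))$ points in the worst case, while iteration needs polynomially many projections.

These are asymptotic, worst-case statements. The lower bounds use dimensions that grow as $\varepsilon\to0$, so they do not describe the planar case. The term $O(\ell(\varepsilon))$ in (10) dominates at moderate accuracy, and we make no claim about the practical speed of the random procedure.

## References

[1] **E. A. Pilotta** and **G. A. Torres**, *A projected Weiszfeld's algorithm for the box-constrained Weber location problem*, Trabajos de Matemática, Serie A, 95/09, Universidad Nacional de Córdoba, 2009.

[2] **E. Weiszfeld**, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tohoku Mathematical Journal 43, pp. 355–386, 1937.

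[3] **H. W. Kuhn**, *A note on Fermat's problem*, Mathematical Programming 4, pp. 98–107, 1973.

[4] **A. Beck** and **S. Sabach**, *Weiszfeld's method: old and new results*, Journal of Optimization Theory and Applications 164, pp. 1–40, 2015.

[5] **M. B. Cohen**, **Y. T. Lee**, **G. Miller**, **J. Pachocki** and **A. Sidford**, *Geometric median in nearly linear time*, Proceedings of STOC, 2016.

[6] **G. A. Torres**, *A Weiszfeld-like algorithm for a Weber location problem constrained to a closed and convex set*, arXiv:1204.1087, 2012.

[7] **S. D. Nguyen**, *Constrained Fermat-Torricelli-Weber problem in real Hilbert spaces*, arXiv:1806.04296, 2018.

[8] **P. Hansen**, **D. Peeters** and **J.-F. Thisse**, *An algorithm for a constrained Weber problem*, Management Science 28, pp. 1285–1295, 1982.

[9] **P. Hansen**, **D. Peeters**, **D. Richard** and **J.-F. Thisse**, *The minisum and minimax location problems revisited*, Operations Research 33, pp. 1251–1265, 1985.

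[10] **Y. Li**, **F. Li**, **K. Yi**, **B. Yao** and **M. Wang**, *Flexible aggregate similarity search*, Proceedings of SIGMOD, 2011.

[11] **V. Goyal** and **R. Ravi**, *An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set*, Operations Research Letters 41, pp. 191–196, 2013.

[12] **J. W. Eyster**, **J. A. White** and **W. W. Wierwille**, *On solving multifacility location problems using a hyperboloid approximation procedure*, AIIE Transactions 5, pp. 1–6, 1973.

[13] **M. Bădoiu**, **S. Har-Peled** and **P. Indyk**, *Approximate clustering via core-sets*, Proceedings of STOC, 2002.

[14] **N. D. Shyamalkumar** and **K. Varadarajan**, *Efficient subspace approximation algorithms*, Discrete & Computational Geometry 47, pp. 44–63, 2012.

[15] **C. Sohler** and **D. P. Woodruff**, *Strong coresets for k-median and subspace approximation: goodbye dimension*, Proceedings of FOCS, 2018.

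[16] **I. Dumer**, **M. S. Pinsker** and **V. V. Prelov**, *On coverings of ellipsoids in Euclidean spaces*, IEEE Transactions on Information Theory 50, pp. 2348–2356, 2004.

[17] **A. Brieden**, **P. Gritzmann**, **R. Kannan**, **V. Klee**, **L. Lovász** and **M. Simonovits**, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48, pp. 63–105, 2001.

[18] **C. H. Papadimitriou** and **M. Yannakakis**, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences 43, pp. 425–440, 1991.

[19] **I. Dinur**, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, Electronic Colloquium on Computational Complexity, TR16-128, 2016.

[20] **P. Manurangsi** and **P. Raghavendra**, *A birthday repetition theorem and complexity of approximating dense CSPs*, Proceedings of ICALP, 2017.
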